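\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{On the typical conditioning of double saddle-point matrices\\
with randomly oriented, rank-deficient blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study invertible double saddle-point matrices whose blocks have prescribed ranks, nonzero singular values in a fixed positive interval, and independent, uniformly random orientations. For semidefinite diagonal blocks of alternating sign, we determine the condition number, in probability and up to constant factors, as an explicit function of the dimensions and ranks. The formula holds if one outer diagonal block is nonsingular, or if both of their nullities are at most a fixed fraction of the middle dimension. For matrices of order $\ell$, the largest possible growth is $\ell^3$. Under the range condition of Beik, Greif and Trummer, and with certain ranks and nullities proportional to $\ell$, the least possible growth is $(\ell/(r+1))^{4/3}$, where $r$ is the rank of the middle diagonal block. For a maximally rank-deficient leading block of growing rank and nullity, and a nonsingular trailing block, we also find the limiting distribution of the smallest singular value.
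\end{abstract}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}\label{eq:K}
\K=\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&E\end{bmatrix}
\end{equation}
be a real symmetric matrix of order $\ell=n+m+p$, with diagonal blocks of orders $n$, $m$ and $p$. Such double saddle-point matrices occur in PDE-constrained optimization, poroelasticity and constrained least squares; see the survey \cite{BG26}. For positive semidefinite $A$, $D$ and $E$, the kernel of $\K$ is described in \cite[Lemma 2.1]{BSZ}. In this setting, Beik, Greif and Trummer \cite[Theorem 2.2]{BGT} show that the necessary conditions
\[
\ker(A)\cap\ker(B)=\{0\},\quad \ker(B^T)\cap\ker(D)\cap\ker(C)=\{0\},\quad \ker(C^T)\cap\ker(E)=\{0\}
\]
of \cite{BG23} become sufficient for invertibility once we add the range condition
\begin{equation}\label{eq:range}
\ran(B)\cap\ran(C^T)=\{0\}.
\end{equation}
They prove that \eqref{eq:range} is also necessary if
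\begin{equation}\label{eq:direct}
\ker(A)\oplus\ker(B)=\R^n\quad\text{and}\quad\ker(E)\oplus\ker(C^T)=\R^p .
\end{equation}
When $A$ is maximally rank deficient, meaning that its nullity is $m$, they extend a formula of Estrin and Greif \cite{EG} to an explicit inverse that allows any $D$.

We ask how far invertibility can be strengthened to a bound on the condition number $\kappa(\K)$ when the nonzero singular values of the blocks are all of order one. No bound holds for every such matrix, since subspaces with trivial intersection can be arbitrarily close. We therefore look for the best bounds that hold for most matrices. Fix $\eta\in(0,1]$, prescribe the singular values of each block, with the nonzero ones in $[\eta,1]$, and choose the orientations uniformly:
\begin{equation}\label{eq:model}
A=O_1A_0O_1^T,\quad D=O_2D_0O_2^T,\quad E=O_3E_0O_3^T,\quad B=O_4B_0O_5^T,\quad C=O_6C_0O_7^T .
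\end{equation}
Here $A_0,D_0,E_0\succeq0$ and $B_0,C_0$ are fixed, and the $O_i$ are independent Haar distributed orthogonal matrices.

Theorem \ref{thm:main} gives the order of $\kappa(\K)$, in probability, uniformly in the three dimensions and five ranks. Its one restriction is that, if $A$ and $E$ are both singular, their nullities are at most $(1-\delta)m$ for a fixed $\delta>0$. It has the following consequences for invertible $\K$.
\begin{itemize}
\item Under \eqref{eq:range}, with $\nul(A)$, $\nul(B)$ and $\rank(C)$ proportional to $\ell$, the condition number is at least of order $(\ell/(\rank(D)+1))^{4/3}$. This lower bound is attained.
\item Under \eqref{eq:direct}, with the ranks and nullities of $A$ and $E$ proportional to $\ell$, it is at least of order $\ell^2$ and \emph{increases} linearly with $\rank(D)$. It can reach order $\ell^3$, which is the maximum over all dimensions and ranks.
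\item If all dimensions and ranks grow in fixed proportions, its order is $1$, $\ell$, $\ell^2$ or $\ell^3$, and we say when each occurs.
\end{itemize}

The closest earlier quantitative results that we know are deterministic eigenvalue bounds. Those of \cite{BG23} assume that $A$ is nonsingular. Those of \cite{BG22} treat two-by-two block matrices with singular $A$ in terms of a principal angle, and angles between random subspaces are well understood \cite{AEK}. For three blocks, several small angles interact, and multiplying their separate effects can give the wrong order. In random matrix theory, Kr\"uger and Renfrew \cite{KR} determine how zero blocks create a singularity in the limiting eigenvalue density of matrices with independent entries, and conjecture the resulting growth of the condition number. The principle that a Frobenius norm governs the smallest singular value of a random product, which we use, is known; see \cite{LP} for recent results. We know of no earlier determination of the typical condition number of \eqref{eq:K}.

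Section \ref{sec:main} proves the general formula and the consequences above. Section \ref{sec:max} treats a maximally rank-deficient $A$. There we allow indefinite $D$ and $E$ and obtain a limit law. Section \ref{sec:end} discusses what remains open.

\medskip
\noindent{\bf Notation.} We write $\ran(M)$, $\ker(M)$, $\nul(M)$ and $M^+$ for the range, kernel, nullity and pseudoinverse of $M$, and $\|M\|$ and $\|M\|_F$ for its spectral and Frobenius norms. An empty matrix has norm zero. Semicolons stack blocks vertically. A Gaussian matrix has independent standard normal entries.

For nonnegative random variables, $\xi\lesssim\zeta$ means that for every $\varepsilon>0$ there is a constant $L$, depending only on $\varepsilon$, $\eta$ and $\delta$, such that $\Pb(\xi\le L\zeta)\ge1-\varepsilon$. We write $\xi\asymp\zeta$ if also $\zeta\lesssim\xi$. For deterministic quantities these symbols have their usual meaning. Such estimates can be added, multiplied and chained a bounded number of times. Since $L$ does not depend on any fixed matrices involved, they can also be applied conditionally.

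\section{Two-sided bounds on the condition number}\label{sec:main}

We begin with three published estimates.

\begin{proposition}\label{prop:known}
Let $G$ be Gaussian.
\begin{itemize}
\item[$(i)$] {\rm\cite[Proposition 10.1]{HMT}} For fixed $S$ and $T$, $\Ex\|SGT\|\le\|S\|_F\|T\|+\|S\|\|T\|_F$.
\item[$(ii)$] {\rm\cite{CD}, \cite[Proposition A.3]{HMT}} If $G$ is $q\times k$ with $2\le k\le q$, and $j=q-k$, then
$\Pb(\|G^+\|>3x\sqrt q/(j+1))\le x^{-(j+1)}$ for $x>0$.
\item[$(iii)$] {\rm\cite[Theorem 1.6]{Wei}; see also \cite{Sz}} If $G$ is $q\times q$ and $0\le j<q$, then its $(q-j)$th largest singular value exceeds $c_1x(j+1)/\sqrt q$ with probability at most $\exp(-c_2x)$ for $x>1$. Here $c_1,c_2>0$ are absolute constants.
\end{itemize}
\end{proposition}

We need them in the following two-sided form. The arguments are standard; for the passage from Gaussian to orthogonal matrices, compare \cite{Tr}.

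\begin{proposition}\label{prop:random}
Let $1\le k\le q\le d$ and $j=q-k$.
\begin{itemize}
\item[$(a)$] Let $G$ be Gaussian, or let $G=\sqrt q\,O$ with $O$ a Haar matrix of order $q$. For fixed $S$ and $T$,
\[
\|SGT\|\asymp\|S\|_F\|T\|+\|S\|\|T\|_F,\qquad \|SGT\|_F\asymp\|S\|_F\|T\|_F .
\]
\item[$(b)$] If $G$ is a $q\times k$ Gaussian matrix, then $\|G^+\|^2\asymp q/(j+1)^2$ and $\|G^+\|_F^2\asymp k/(j+1)$.
\item[$(c)$] If $T$ is a $q\times k$ submatrix of a Haar matrix of order $d>q$, then
\[
\|T^+\|^2\asymp\frac{q(d-k+1)}{(j+1)^2},\qquad \|T^+\|_F^2\asymp\frac{k(d-k+1)}{j+1}.
\]
If $d=q$, these two quantities equal $1$ and $k$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $v$ be a Gaussian vector and $\xi=\sum_i\mu_iv_i^2$, where $\mu_i\ge0$ and $\sum_i\mu_i=1$. Then $\Ex\xi=1$ and
\[
\Pb(\xi\le\varepsilon)\le2\,\Ex\exp(-\xi/(2\varepsilon))=2\prod_i(1+\mu_i/\varepsilon)^{-1/2}\le2\sqrt\varepsilon .
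\]
Hence $\|Sv\|\asymp\|S\|_F$. A uniform unit vector is distributed as $v/\|v\|$, so for either choice of $G$ in $(a)$ we have $\|SGx\|\asymp\|S\|_F\|x\|$ for fixed $x$. Taking $x=Tu$, with $u$ a leading right singular vector of $T$, gives $\|SGT\|\gtrsim\|S\|_F\|T\|$. Transposition gives the other term. Taking $x=Tv$, with $v$ an independent Gaussian vector, gives $\|SGT\|_F\asymp\|SGTv\|\asymp\|S\|_F\|T\|_F$.

For Gaussian $G$, the remaining upper bound follows from Proposition \ref{prop:known}$(i)$. For the Haar case, take the polar decomposition $G=OP$ of a $q\times q$ Gaussian matrix. The factors are independent, $O$ is Haar, and $\Ex P=\rho I$. Since $\tr P\ge\|G\|_F^2/\|G\|\gtrsim q^{3/2}$, we have $\rho\gtrsim\sqrt q$. Jensen's inequality gives $\rho\,\Ex\|SOT\|\le\Ex\|SGT\|$, which proves $(a)$.

In $(b)$, we have $\|G^+\|_F^2\asymp v^T(G^TG)^{-1}v$. By rotation invariance this is distributed as $\|v\|^2/\chi^2_{j+1}$, where the denominator is the squared distance from one column of $G$ to the span of the others. This proves the second estimate, and the first if $k=1$. For $k\ge2$, the first follows from Proposition \ref{prop:known}$(ii)$ and $(iii)$, because completing $G$ to a square matrix cannot decrease its $k$th singular value.

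In $(c)$, write $T=G_1(G^TG)^{-1/2}$, where $G=[G_1;G_2]$ is a $d\times k$ Gaussian matrix and $G_1$ has $q$ rows. Then $T^+=(G^TG)^{1/2}G_1^+$. For $d>q$, parts $(a)$ and $(b)$ give
\[
\|T^+\|^2=1+\|G_2G_1^+\|^2\asymp1+\frac{(d-q)q}{(j+1)^2}+\frac{k}{j+1},\qquad
\|T^+\|_F^2=k+\|G_2G_1^+\|_F^2\asymp k+\frac{(d-q)k}{j+1}.
\]
These are the stated orders. For $d=q$, the columns of $T$ are orthonormal.
\end{proof}

We now return to $\K$. Set
\[
a=\nul(A),\quad e=\nul(E),\quad b=\rank(B),\quad c=\rank(C),\quad r=\rank(D),
\]
and define four \emph{slacks},
\begin{equation}\label{eq:slack}
\alpha=b-a,\qquad\gamma=c-e,\qquad s=m-a-e,\qquad t=b+c+r-m .
\end{equation}
They satisfy $s+t=\alpha+\gamma+r$ and $t\le2m$. Let $N_A$ and $N_E$ be orthonormal bases of $\ker(A)$ and $\ker(E)$, and put
\[
M=[BN_A,\ C^TN_E].
\]
If $\alpha$, $\gamma$ or $s$ is negative, then $M$ has a null vector, which yields a null vector of $\K$. If $t<0$, then $B^T$, $D$ and $C$ have a common null vector, and $\K$ is again singular. \emph{We therefore assume throughout that the four slacks are nonnegative.}

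Suppose that $M$ has full column rank. Choose orthonormal bases $U=[U_0,U_1]$ of $\ran(B)$, $W=[W_0,W_1]$ of $\ran(C^T)$ and $U_D$ of $\ran(D)$ such that $BN_A=U_0X_A$ and $C^TN_E=W_0X_E$, with $X_A$ and $X_E$ square. Define
\[
X=\diag(X_A,X_E),\qquad Q_0=[U_0,W_0],\qquad Q_1=[U_1,W_1,U_D],\qquad Q=[Q_0,Q_1].
\]
Then $M=Q_0X$, $M^+Q_0=X^{-1}$, and $Q_1$ has $s+t$ columns. Let $Y\in\R^{m\times s}$ be an orthonormal basis of $\ker(M^T)$. The next result is deterministic. It expresses $\kappa(\K)$ as a sum of nonnegative terms, with enough freedom to replace $Q_1$ by a Gaussian matrix later.

\begin{proposition}\label{prop:det}
Let $A,D,E\succeq0$, and let the nonzero singular values of all five blocks lie in $[\eta,1]$. Suppose that $M$ has full column rank and $Q$ has full row rank. Let
\begin{equation}\label{eq:adm}
\widehat Q=Q_0J_0+Q_1J_1,\qquad\text{where}\quad\|J_0\|,\ \|J_1\|,\ \|J_1^{-1}\|\le\beta,
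\end{equation}
and put $\Gamma=Y^T\widehat Q$, $F=M^+\widehat Q$ and $\Pi=I-\Gamma^+\Gamma$. Then $\K$ is invertible and, with constants depending only on $\eta$ and $\beta$,
\begin{equation}\label{eq:Psi}
\kappa(\K)\asymp\Psi:=1+\|X^{-1}\|^2+\|\Gamma^+\|^2+\|F\Pi\|^2+\|M^+\|+\|F\Gamma^+\| .
\end{equation}
\end{proposition}

\begin{proof}
Since $Y^TQ_0=0$, the matrix $\Gamma$ has full row rank. We first show that the order of $\Psi$ does not depend on the choice of $\widehat Q$. Adding $Q_0J$ to $\widehat Q$, with $J$ bounded, leaves $\Gamma$ unchanged and adds $X^{-1}J$ to $F$. The resulting new terms are at most a multiple of $\|X^{-1}\|^2+\|\Gamma^+\|^2$. Next replace $\widehat Q$ by $\widehat QJ$, with $J$ and $J^{-1}$ bounded, and mark the new quantities by primes. Then $\|(\Gamma')^+\|\asymp\|\Gamma^+\|$. The identities $\Gamma J\Pi'=0$ and $\Gamma J(\Gamma')^+=I$ give
\[
F'\Pi'=F\Pi J\Pi',\qquad F'(\Gamma')^+=F\Gamma^++F\Pi J(\Gamma')^+,
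\]
so $\Psi'\lesssim\Psi$. Each operation is undone by another of the same kind. It thus suffices to prove \eqref{eq:Psi} for one $\widehat Q$.

Eliminate the unknowns in $\ran(A)$ and $\ran(E)$. The pivot block, the elimination matrix and their inverses are bounded in terms of $\eta$. The Schur complement is
\[
\K_1=\begin{bmatrix}0&M^T\\ M&-S\end{bmatrix},\qquad S=D+BA^+B^T+C^TE^+C .
\]
As $\eta\le\|\K\|\le3$, we have $\kappa(\K)\asymp1+\|\K_1^{-1}\|$ once $\K_1$ is shown to be invertible.

The eigenvalues of $U^TB(A^++N_AN_A^T)B^TU$ lie in $[\eta^2,\eta^{-1}]$. Factoring this matrix with its trailing $\alpha\times\alpha$ block as pivot gives
\[
B(A^++N_AN_A^T)B^T=U_0P_AU_0^T+(U_1+U_0J_A)S_A(U_1+U_0J_A)^T,
\]
where $J_A$ is bounded and the symmetric matrices $P_A$ and $S_A$ have eigenvalues in the same interval. Add $D$ and the corresponding identity for $E$. The result is
\[
S+MM^T=Q_0PQ_0^T+\widehat Q\widehat Q^T,
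\]
where $P=\diag(P_A,P_E)$ and $\widehat Q$ satisfies \eqref{eq:adm} with $\beta$ depending only on $\eta$. For this choice,
\[
Y^TSY=\Gamma\Gamma^T,\qquad M^+SY=F\Gamma^T,\qquad M^+S(M^+)^T=X^{-1}PX^{-T}+FF^T-I .
\]
The first of these matrices is nonsingular, so the null-space method \cite{BGL} yields
\[
\K_1^{-1}=\begin{bmatrix}X^{-1}PX^{-T}+F\Pi F^T-I&M^+-F\Gamma^+Y^T\\
(M^+-F\Gamma^+Y^T)^T&-Y(\Gamma\Gamma^T)^{-1}Y^T\end{bmatrix}.
\]
Apart from $-I$, the leading block is a sum of two positive semidefinite matrices. The off-diagonal block acts as $M^+$ on $\ran(M)$ and as $-F\Gamma^+Y^T$ on its orthogonal complement. Hence no cancellation occurs, and \eqref{eq:Psi} follows.
\end{proof}

To state the main result, put
\[
f_A=\frac{n-a+1}{\alpha+1},\qquad g_A=\frac{b\,f_A}{\alpha+1}\qquad\text{if $a>0$ and $b<n$},
\]
and $f_A=g_A=1$ otherwise. Define $f_E$ and $g_E$ in the same way, with $(p,e,c,\gamma)$ in place of $(n,a,b,\alpha)$. Let $f=f_A+f_E$ and $g=g_A+g_E$, so that $1\le f\le g$. Finally, let $h=\min\{s,m-b,m-c,m-r\}$ and
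\[
y=\begin{cases}\dfrac{m(h+t)}{(t+1)^2},&h>0,\\[6pt]0,&h=0,\end{cases}
\qquad\qquad
w=\begin{cases}\dfrac{gm}{s+1}+\dfrac{fm^2}{(s+1)^2},&ae>0,\\[6pt]0,&ae=0.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\K$ be distributed as in \eqref{eq:model}, with nonnegative slacks \eqref{eq:slack}. Then $\K$ is almost surely invertible and $\kappa(\K)\lesssim\ell^3$. If, for a fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:delta}
ae=0\quad\text{or}\quad\max\{a,e\}\le(1-\delta)m,
\end{equation}
then
\begin{equation}\label{eq:Phi}
\kappa(\K)\asymp\Phi:=g+y+\sqrt w+\frac{t\,w}{m}.
\end{equation}
\end{theorem}

\begin{proof}
We estimate $X$, $Q$ and $M$ in turn, and then evaluate \eqref{eq:Psi}.

\emph{The matrix $X$.} Write $B=\widetilde U\Sigma\widetilde V^T$, where $\widetilde U$ and $\widetilde V$ are independent, uniformly distributed matrices with $b$ orthonormal columns. Take a QR factorization $\Sigma\widetilde V^TN_A=O[X_A;0]$ and set $U=\widetilde UO$. Since $O$ and $X_A$ do not depend on $\widetilde U$, the matrix $U$ is uniformly distributed and independent of $X_A$. We may treat $C$ in the same way. Thus $X_A$, $X_E$, $U$, $W$ and $U_D$ can be taken independent, with the last three uniformly distributed. Because the slacks are nonnegative, the rank hypotheses of Proposition \ref{prop:det} hold almost surely. Applying Proposition \ref{prop:random}$(c)$ to $\widetilde V^TN_A$ gives, for $a>0$,
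\begin{equation}\label{eq:X}
\|X_A^{-1}\|^2\asymp g_A,\qquad\|X_A^{-1}\|_F^2\asymp af_A .
\end{equation}
The same holds for $X_E$, so $1+\|X^{-1}\|^2\asymp g$ in all cases.

\emph{The matrix $Q$.} Let $h'=m-\max\{b,c,r\}$, and define $y'$ as $y$ with $h'$ in place of $h$. We claim that
\begin{equation}\label{eq:Q}
\|Q^+\|^2\asymp1+y'.
\end{equation}
Up to column order, $Q=[U,W,U_D]$. The three blocks play symmetric roles here, so suppose that $b\ge c\ge r$. Let $U_\perp$ be an orthonormal basis of $\ker(U^T)$. Removing from $W$ and $U_D$ their components in $\ran(U)$ is a bounded column operation with bounded inverse. Hence $\|Q^+\|\asymp1+\|T^+\|$, where $T=U_\perp^T[W,U_D]$ is $h'\times(h'+t)$. This settles the case $h'=0$, so let $h'>0$.

If $c\le3m/4$, generate $W$ and $U_D$ by orthonormalizing Gaussian matrices. All singular values of those matrices are of order $\sqrt m$, by Proposition \ref{prop:random}. Therefore $\|T^+\|^2\asymp m\|G^+\|^2\asymp y'$, where $G$ is Gaussian of the same size as $T$. If $c>3m/4$, then $h'<m/4$ and $t>m/2$. In that case $y'\lesssim1$, and $\|T^+\|\le\|(U_\perp^TW)^+\|\lesssim1$ by Proposition \ref{prop:random}$(c)$. This proves \eqref{eq:Q}.

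For the choice $\widehat Q=Q_1$ we also have
\begin{equation}\label{eq:GQ}
\|\Gamma^+\|\le\|Q^+\|\lesssim(1+\|Q_0^+\|)(1+\|\Gamma^+\|).
\end{equation}
Indeed, $Y^TQ=[0,\Gamma]$, and $[Q_0^+(I-Q_1\Gamma^+Y^T);\,\Gamma^+Y^T]$ is a right inverse of $Q$.

\emph{The matrix $M$.} If $ae=0$, then $Q_0$ has orthonormal columns and $\|M^+\|=\|X^{-1}\|$. If $ae>0$, then
\[
Q_0^+=[T_A;T_E],\qquad T_A=\big((I-W_0W_0^T)U_0\big)^+,\qquad T_E=\big((I-U_0U_0^T)W_0\big)^+ .
\]
Proposition \ref{prop:random}$(c)$ with $(d,q,k)=(m,m-e,a)$, followed by \eqref{eq:delta}, gives
\begin{equation}\label{eq:TA}
\|T_A\|^2\asymp\frac{(m-e)(m-a+1)}{(s+1)^2}\asymp\frac{m^2}{(s+1)^2},\qquad
\|T_A\|_F^2\asymp\frac{a(m-a+1)}{s+1}\asymp\frac{am}{s+1}.
\end{equation}
The matrix $T_A$ is independent of $X_A$ and has the same distribution as $OT_A$, for an independent Haar matrix $O$ of order $a$. Apply Proposition \ref{prop:random}$(a)$ to $X_A^{-1}OT_A$, using \eqref{eq:X} and \eqref{eq:TA}, and do the same for $E$. Since $M^+=[X_A^{-1}T_A;X_E^{-1}T_E]$, we obtain
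\begin{equation}\label{eq:M}
\|M^+\|^2\asymp w,\qquad\|M^+\|_F^2\lesssim\frac{fm^2}{s+1}\qquad(ae>0).
\end{equation}
The upper bounds in \eqref{eq:TA} and \eqref{eq:M} do not require \eqref{eq:delta}.

With $\widehat Q=Q_1$, both $\|X^{-1}\|$ and $\|F\|$ are at most $2\|M^+\|$. Hence \eqref{eq:Psi} and \eqref{eq:GQ} give
\begin{equation}\label{eq:upper}
\kappa(\K)\lesssim1+\|M^+\|^2+\|Q^+\|^2\lesssim g+w+y'\lesssim\ell^3,
\end{equation}
where we used $f\lesssim\ell$ and $g,y'\lesssim\ell^2$. It remains to prove \eqref{eq:Phi}, for which we distinguish three cases.

\medskip
\noindent\emph{Case 1: $ae=0$ or $s+1\ge\delta m/30$.}
Take $\widehat Q=Q_1$. Here $\|Q_0^+\|\lesssim1$, so $\|M^+\|$ and $\|F\|$ are $\lesssim\|X^{-1}\|$. By \eqref{eq:Q} and \eqref{eq:GQ},
\[
\Psi\asymp g+\|\Gamma^+\|^2\asymp g+y'.
\]
Also $w\lesssim g$, so $\Phi\asymp g+y$. Recall that $h=\min\{s,h'\}$. If $ae=0$, then $s\ge h'$ and $y=y'$. If $ae>0$ and $s>0$, then $s\gtrsim m$, so $h\asymp h'$ and $y\asymp y'$. If $ae>0$ and $s=0$, then $m$, $y$ and $y'$ are bounded. In each situation $\Psi\asymp\Phi$.

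\medskip
\noindent\emph{Case 2: $ae>0$, $s+1<\delta m/30$ and $s+t\ge\delta m/5$.}
Now $t\asymp m$, so $y,y'\lesssim1$. Since $w\ge g$, we have $\Phi\asymp w$, and \eqref{eq:upper} gives the upper bound.

For the lower bound, take $\widehat Q=Q_1$ and condition on $X$ and $Q_0$. Choose a unit vector $x$ such that $v=(M^+)^Tx$ has norm $\|M^+\|$. Let $\mathcal V$ be the span of $v$ and $\ran(Y)$, of dimension $s+1$. We claim that
\begin{equation}\label{eq:embed}
\min_{u\in\mathcal V,\ \|u\|=1}\|Q^Tu\|\gtrsim1 .
\end{equation}
One of $\alpha,\gamma,r$ is at least $\delta m/15$, and so exceeds $\dim\mathcal V$ by at least $\delta m/30$. If it is $r$, Proposition \ref{prop:random}$(c)$ shows that $U_D^T$ is bounded below on $\mathcal V$. If it is $\alpha$, note that $U_1$ is conditionally uniform in $\ker(U_0^T)$. The same proposition, applied in that space, shows that $U_1^T$ is bounded below on $(I-U_0U_0^T)\mathcal V$. Hence $[U_0,U_1]^T$ is bounded below on $\mathcal V$. The case of $\gamma$ is symmetric, and \eqref{eq:embed} follows.

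Set $u=v-Y(\Gamma^+)^TF^Tx\in\mathcal V$. Then $\|u\|\ge\|v\|$, because $Y^Tv=0$. Moreover, $Q_0^Tu=X^{-T}x$ and $Q_1^Tu=\Pi F^Tx$. So \eqref{eq:embed} gives $\|M^+\|\lesssim\|X^{-1}\|+\|F\Pi\|$, and therefore $\Psi\gtrsim\|M^+\|^2\asymp w$.

\medskip
\noindent\emph{Case 3: $ae>0$, $s+1<\delta m/30$ and $s+t<\delta m/5$.}
Here $\alpha,\gamma,r<\delta m/5$, while $m-a$ and $m-e$ are at least $\delta m$. In particular $h=s$, and $a,e\ge\delta m/2$. Let $G=[G_1,G_2,G_3]$ be an $m\times(s+t)$ Gaussian matrix independent of $X$ and $Q_0$. Generate $U_1$, $W_1$ and $U_D$ by orthonormalizing
\[
(I-U_0U_0^T)G_1,\qquad(I-W_0W_0^T)G_2,\qquad G_3 .
\]
By Proposition \ref{prop:random}, all singular values of these three matrices are of order $\sqrt m$, and $\|G\|\lesssim\sqrt m$. Thus $\widehat Q=G/\sqrt m$ satisfies \eqref{eq:adm} with $\beta\lesssim1$, and we use this choice.

Given $M$, the matrices $F=M^+G/\sqrt m$ and $\Gamma=Y^TG/\sqrt m$ are independent, because $M^+Y=0$. The matrix $\sqrt m\,\Gamma$ is Gaussian of size $s\times(s+t)$. Hence $\Pi$ has rank $t$, and
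\[
\|\Gamma^+\|^2\asymp y,\qquad\|\Gamma^+\|_F^2\asymp\frac{ms}{t+1}\le(t+1)y .
\]
Conditioning also on $\Gamma$, we obtain from Proposition \ref{prop:random}$(a)$ and \eqref{eq:M}
\begin{gather*}
\frac{tw}{m}\lesssim\|F\Pi\|^2\lesssim\frac{tw}{m}+\frac{fm}{s+1},\\
\|F\Gamma^+\|\lesssim\sqrt{\frac ym}\,\Big(\|M^+\|_F+\sqrt{t}\,\|M^+\|\Big)\lesssim y+\frac{tw}{m}+\frac{fm}{s+1}.
\end{gather*}
Therefore $\Phi\lesssim\Psi\lesssim\Phi+fm/(s+1)$, and we need only absorb the last term. If $b=n$, then $f_Am/(s+1)=m/(s+1)\le\sqrt w$. If $b<n$, then $f_A=g_A(\alpha+1)/b\lesssim g(s+t+1)/m$, and so
\[
\frac{f_Am}{s+1}\lesssim g+\frac{tg}{s+1}\le g+\frac{tw}{m}.
\]
The same argument applies to $f_E$.
\end{proof}

We now specialize \eqref{eq:Phi} to the hypotheses of \cite{BGT}. The next three corollaries concern the model \eqref{eq:model} with nonnegative slacks. In that model, almost surely, \eqref{eq:direct} is equivalent to $\alpha=\gamma=0$, and \eqref{eq:range} is equivalent to $b+c\le m$.

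\begin{corollary}\label{cor:direct}
Suppose that \eqref{eq:direct} holds almost surely, and that the ranks and nullities of $A$ and $E$ are at least $\delta\ell$. Then $r\ge m-b-c\ge0$ and
\[
\kappa(\K)\asymp\ell^2\,\frac{r+1}{m-b-c+1}.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:delta} holds because $a+e\le m$. We have $s=m-b-c$ and $s+t=r$. Moreover, $f\asymp\ell$, $g\asymp\ell^2$, $y\lesssim\ell^2$ and $w\asymp\ell^3/(s+1)$. Thus $\Phi\asymp\ell^2(1+t/(s+1))$.
\end{proof}

For example, let $n=m=p=2N$, let $A$ and $E$ be orthogonal projectors of rank $N$, and let $B$ and $C$ be partial isometries of rank $N$. All hypotheses of \cite[Theorem 2.2]{BGT} hold almost surely. The condition number is of order $\ell^2$ for $D=0$, and of order $\ell^3$ for $D=I$. So the general upper bound in Theorem \ref{thm:main} is attained even when every nonzero singular value of every block equals one. In this example $\|X^{-1}\|$ and $\|Q_0^{-1}\|$ are both of order $\ell$, and multiplying them would give only the estimate $\|M^{-1}\|^2\lesssim\ell^4$.

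One can avoid \eqref{eq:direct} by raising the ranks of $A$ and $E$. This decreases $g$, but under the range condition it tends to increase $y$. The balance between the two gives the following limit.

\begin{corollary}\label{cor:range}
Suppose that \eqref{eq:range} holds almost surely, and that $\nul(A)$, $\nul(B)$ and $\rank(C)$ are at least $\delta\ell$. Then
\begin{equation}\label{eq:43}
\kappa(\K)\gtrsim\Big(\frac{\ell}{r+1}\Big)^{4/3}.
\end{equation}
For all integers $0\le r<N$, there are dimensions and ranks satisfying these hypotheses, with $\ell=12N$ and $\delta=1/12$, for which the two sides of \eqref{eq:43} have the same order.
\end{corollary}

\begin{proof}
We have $b,c\ge\delta\ell$ and $b+c\le m$, so \eqref{eq:delta} holds. Also $t\le r$, and hence $\alpha\le s$. If $r>m/2$, the right side of \eqref{eq:43} is bounded and there is nothing to prove. Otherwise $h\asymp s$. The hypotheses give $g\gtrsim\ell^2/(\alpha+1)^2$, which suffices if $s=0$. If $s>0$, then $y\gtrsim\ell(\alpha+1)/(r+1)^2$, and
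\[
\Phi\ge g^{1/3}y^{2/3}\gtrsim\big(\ell/(r+1)\big)^{4/3}.
\]

To attain the bound, take $n=m=p=4N$, $b=c=2N$ and
\[
a=e=2N-\alpha,\qquad\alpha=\big\lceil N^{1/3}(r+1)^{2/3}\big\rceil .
\]
Then $r+1\le\alpha\le N$, $h=s=2\alpha$ and $t=r$. We find $g\asymp(N/\alpha)^2$, $y\asymp N\alpha/(r+1)^2$ and $w\asymp(N/\alpha)^3$. Both $g$ and $y$ are of order $(N/(r+1))^{4/3}$, and $\sqrt w+tw/m\lesssim g$.
\end{proof}

\begin{corollary}\label{cor:rays}
Let the three dimensions and five ranks be fixed integer multiples of $N$. Put $\nu=1$ if $0<a=b<n$ or $0<e=c<p$, and $\nu=0$ otherwise. Then $\kappa(\K)\asymp N^\tau$, with constants that may depend on the multiples, where
\[
\tau=\begin{cases}
2+\nu&\text{if $ae>0$, $s=0$ and $t>0$},\\
1+\nu&\text{if $ae>0$ and $s=t=0$}.
\end{cases}
\]
In all remaining cases, $\tau=2$ if $\nu=1$ or $t=0<h$, and $\tau=0$ otherwise.
\end{corollary}

\begin{proof}
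Condition \eqref{eq:delta} holds for some fixed $\delta$, and each slack is zero or of order $N$. Thus $f\asymp N^\nu$ and $g\asymp N^{2\nu}$. We have $y\asymp N^2$ if $t=0<h$, and $y\lesssim1$ otherwise. Finally, $w\asymp N^{2+\nu}$ if $ae>0$ and $s=0$, and $w\lesssim g$ otherwise. Substitute these values in \eqref{eq:Phi}.
\end{proof}

\section{Conditioning for a maximally rank-deficient $(1,1)$-block}\label{sec:max}

Suppose now that $\nul(A)=\rank(B)=m$, that $k=n-m\ge1$, and that $E$ is nonsingular. Theorem \ref{thm:main} gives $\kappa(\K)\asymp mk$ in the semidefinite case. Here, however, invertibility does not require $D$ or $E$ to be semidefinite. We determine how much can be gained from this freedom, starting from the explicit inverse.

\begin{theorem}[{\cite[Theorem 3.4]{BGT}}]\label{thm:BGT}
Let $A\succeq0$ have nullity $m$, let $\ker(A)\oplus\ker(B)=\R^n$, and let $E$ be symmetric and nonsingular. For an orthonormal basis $Z$ of $\ker(B)$, put $V=Z(Z^TAZ)^{-1}Z^T$ and $R=(BB^T)^{-1}B(I-AV)$. Then
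\begin{equation}\label{eq:inv}
\K^{-1}=\begin{bmatrix}V+R^T(D+C^TE^{-1}C)R&R^T&-R^TC^TE^{-1}\\ R&0&0\\ -E^{-1}CR&0&E^{-1}\end{bmatrix}.
\end{equation}
\end{theorem}

The second block column of $\K\K^{-1}=I$ shows that $AR^T=0$ and $BR^T=I$. These two equations determine $R$. We also need two further published facts.

\begin{proposition}\label{prop:known2}
\leavevmode
\begin{itemize}
\item[$(i)$] {\rm\cite{Ed}} If $G$ is an $m\times m$ Gaussian matrix and $x>0$, then $\Pb(m\,\sigma_{\min}(G)^2>x)\to\exp(-x/2-\sqrt x)$ as $m\to\infty$.
\item[$(ii)$] {\rm\cite{CW}} If $\pi$ is a nonzero polynomial of degree at most four in a Gaussian vector, then $\Pb(|\pi|\le\varepsilon(\Ex\pi^2)^{1/2})\le c_3\varepsilon^{1/4}$ for $\varepsilon>0$, where $c_3$ is an absolute constant.
\end{itemize}
\end{proposition}

In this section only $A$ is random. It is distributed as in \eqref{eq:model}, with nonzero eigenvalues $\lambda_1,\dots,\lambda_k\in[\eta,1]$. The other blocks are fixed, and $D$ and $E$ are symmetric but possibly indefinite. We assume that
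\begin{equation}\label{eq:bounds}
\text{all singular values of $B$ and $E$ lie in }[\eta,1],\qquad\|C\|\le1,\qquad\|D\|\le2/\eta .
\end{equation}
Define
\[
\Delta=(BB^T)^{-1/2}(D+C^TE^{-1}C)(BB^T)^{-1/2},\qquad\Lambda=\diag(\lambda_1^{-1},\dots,\lambda_k^{-1}),\qquad
\theta=\frac{\tr\Delta}{m}+\frac{\tr\Lambda}{k}.
\]
Let $\Delta_0=\Delta-m^{-1}(\tr\Delta)I$ and $\Lambda_0=\Lambda-k^{-1}(\tr\Lambda)I$ be the trace-free parts.

\begin{theorem}\label{thm:max}
Let $A$ be random as above, with nullity $m$ and rank $k\ge1$, and let the other blocks be fixed and satisfy \eqref{eq:bounds}. Then
\begin{equation}\label{eq:trace}
\kappa(\K)\asymp\sqrt{mk}+mk|\theta|+k\|\Delta_0\|_F+m\|\Lambda_0\|_F .
\end{equation}
If $m,k\to\infty$ with $\eta$ fixed and $|\theta|\sqrt{\min\{m,k\}}\to\infty$, then for every $x>0$
\begin{equation}\label{eq:law}
\Pb\big(mk|\theta|\,\sigma_{\min}(\K)>x\big)\longrightarrow\exp(-x/2-\sqrt x).
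\end{equation}
\end{theorem}

\begin{proof}
Since $\|\K\|\asymp1$, we estimate $\|\K^{-1}\|$. After an orthogonal change of the first $n$ coordinates, $B=[(BB^T)^{1/2},0]$ and $Z=[0;I]$. The kernel of $A$ is distributed as the range of a Gaussian matrix $[G_1;G_2]$, with $G_1$ of size $m\times m$ and $G_2$ of size $k\times m$. This is also the range of $[I;H]$, where $H=G_2G_1^{-1}$. In particular, Theorem \ref{thm:BGT} applies almost surely. By Proposition \ref{prop:random},
\begin{equation}\label{eq:H}
\|H\|\asymp\|H\|_F\asymp\sqrt{mk}.
\end{equation}
Put $\Omega=(I+HH^T)^{1/2}$. The columns of $[-H^T;I]\Omega^{-1}$ form an orthonormal basis of $\ran(A)$. In this basis $A$ acts as $O^T\Lambda^{-1}O$, where $O$ is Haar and independent of $H$. Consequently,
\[
R^T=[I;H](BB^T)^{-1/2},\qquad V=Z\,\Omega O^T\Lambda O\Omega\,Z^T .
\]
In particular, $\|\K^{-1}\|\ge\|R\|\ge\|H\|$.

Substitute these expressions in \eqref{eq:inv}. Everything outside the trailing $k\times k$ part of the $(1,1)$-block has norm $\lesssim1+\|H\|$. With $P=(HH^T)^{1/2}$ we have $\|\Omega-P\|\le1$, and hence
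\begin{equation}\label{eq:Xi}
\big|\,\|\K^{-1}\|-\|\Xi\|\,\big|\lesssim\sqrt{mk},\qquad\text{where}\quad\Xi=H\Delta H^T+PO^T\Lambda OP .
\end{equation}
Replacing $H$ by $H\widetilde O^T$, with $\widetilde O$ an independent Haar matrix, changes neither the distribution of $H$ nor the matrix $P$. We may therefore take
\begin{equation}\label{eq:split}
\Xi=\theta HH^T+H\widetilde O^T\Delta_0\widetilde OH^T+PO^T\Lambda_0OP .
\end{equation}

Because $\tr\Delta_0=0$, each diagonal entry of $\widetilde O^T\Delta_0\widetilde O$ has second moment $2\|\Delta_0\|_F^2/(m(m+2))$. By symmetry, each off-diagonal entry has second moment at most $\|\Delta_0\|_F^2/(m(m-1))$. Using the singular value decomposition of $H$, we get
\[
\Ex\big(\|H\widetilde O^T\Delta_0\widetilde OH^T\|_F^2\ \big|\ H\big)\le2\|H\|_F^4\|\Delta_0\|_F^2/m^2 .
\]
The last term of \eqref{eq:split} is treated in the same way. Together with \eqref{eq:H} and \eqref{eq:Xi}, this gives
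\begin{equation}\label{eq:error}
\big|\,\|\K^{-1}\|-|\theta|\|H\|^2\,\big|\lesssim\sqrt{mk}+k\|\Delta_0\|_F+m\|\Lambda_0\|_F ,
\end{equation}
and the upper bound in \eqref{eq:trace} follows.

For the lower bound, evaluate the quadratic form of \eqref{eq:split} at a leading left singular vector of $H$. The matrices $\widetilde O$ and $O$ map the leading right and left singular vectors to independent uniform unit vectors. Write these as $u/\|u\|$ and $v/\|v\|$, with $u\in\R^m$ and $v\in\R^k$ independent and Gaussian. Then
\[
\|\Xi\|\ge\frac{\|H\|^2}{\|u\|^2\|v\|^2}\,|\pi|\asymp|\pi|,\qquad
\pi=\theta\|u\|^2\|v\|^2+\|v\|^2u^T\Delta_0u+\|u\|^2v^T\Lambda_0v .
\]
The three terms of $\pi$ are orthogonal in $L^2$, since a trace-free quadratic form has mean zero on every sphere centered at the origin. Thus
\[
\Ex\pi^2\ge\theta^2m^2k^2+2k^2\|\Delta_0\|_F^2+2m^2\|\Lambda_0\|_F^2 .
\]
By Proposition \ref{prop:known2}$(ii)$, the sum of the last three terms of \eqref{eq:trace} is $\lesssim\|\Xi\|$. We already know that $\sqrt{mk}\lesssim\|\K^{-1}\|$, so \eqref{eq:Xi} gives $\|\Xi\|\lesssim\|\K^{-1}\|$. This proves \eqref{eq:trace}.

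Finally, $\|\Delta_0\|_F\lesssim\sqrt m$ and $\|\Lambda_0\|_F\lesssim\sqrt k$, so the right side of \eqref{eq:error} is $\lesssim mk/\sqrt{\min\{m,k\}}$. The matrix $k^{-1}G_2^TG_2-I$ is orthogonally invariant in distribution, and its entries have second moments at most $2/k$. The moment calculation above therefore gives
\[
\big|\,k^{-1}\|H\|^2-\|G_1^{-1}\|^2\big|\le\|G_1^{-T}(k^{-1}G_2^TG_2-I)G_1^{-1}\|_F\lesssim\frac{\|G_1^{-1}\|_F^2}{\sqrt k}\asymp\frac{m}{\sqrt k}.
\]
It follows that $\|\K^{-1}\|/(mk|\theta|)-\|G_1^{-1}\|^2/m\to0$ in probability. Now \eqref{eq:law} follows from Proposition \ref{prop:known2}$(i)$.
\end{proof}

\begin{corollary}\label{cor:D}
In the setting of Theorem \ref{thm:max}, the following statements hold.
\begin{itemize}
\item[$(1)$] If $D\succeq0$ and $E\succ0$, then $\kappa(\K)\asymp mk$, and \eqref{eq:law} holds whenever $m,k\to\infty$.
\item[$(2)$] Among fixed symmetric matrices $D$ with $\|D\|\le2/\eta$, the least possible order of $\kappa(\K)$ is $\sqrt{mk}+m\|\Lambda_0\|_F$. It is attained by
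\[
D=-C^TE^{-1}C-k^{-1}(\tr\Lambda)BB^T .
\]
\end{itemize}
\end{corollary}

\begin{proof}
In $(1)$ we have $\Delta\succeq0$ and $\Lambda\succeq I$, so $1\le\theta\lesssim1$. The matrix in $(2)$ has norm at most $2/\eta$, and it gives $\theta=0$ and $\Delta_0=0$. The other two terms of \eqref{eq:trace} do not depend on $D$.
\end{proof}

For instance, let $m=k$ be even, let $E\succ0$, and let half of the $\lambda_i$ equal $1$ and half equal $1/2$. Within \eqref{eq:bounds}, every $D\succeq0$ gives a condition number of order $m^2$. A suitable negative definite $D$ lowers it to $m^{3/2}$, and no fixed symmetric $D$ does better.

\section{Concluding remarks and open questions}\label{sec:end}

The invertibility theorems of \cite{BGT} cannot be strengthened to dimension-independent bounds on the condition number, even if the blocks are well conditioned on their ranges and any fixed fraction of the matrices is discarded. Corollaries \ref{cor:direct}, \ref{cor:range} and \ref{cor:D} give the exact order of the loss under their respective hypotheses. These statements concern unpreconditioned matrices with independently oriented blocks. A discretized differential equation may align its kernels and ranges much more favorably. Our results show that a better estimate for such a problem has to use that alignment, in addition to the ranks and singular values of the blocks.

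One range of parameters is not covered by \eqref{eq:Phi}: both $A$ and $E$ are singular, and $\max\{a,e\}/m$ tends to one. There we have proved only the upper bound \eqref{eq:upper}. It would also be useful to find the limiting distributions in the $\ell^3$ and $\ell^{4/3}$ regimes, and the possible exponents for block-tridiagonal matrices with more than three block rows.

\begin{thebibliography}{99}
\bibitem{AEK} P.-A. Absil, A. Edelman and P. Koev. On the largest principal angle between random subspaces. \emph{Linear Algebra Appl.} 414 (2006), 288--294.
\bibitem{BSZ} A. Beigl, J. Sogn and W. Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020); arXiv:1912.09995.
\bibitem{BGT} F. P. A. Beik, C. Greif and M. Trummer. On the invertibility of matrices with a double saddle-point structure. arXiv:2404.17168, 2024.
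\bibitem{BGL} M. Benzi, G. H. Golub and J. Liesen. Numerical solution of saddle point problems. \emph{Acta Numer.} 14 (2005), 1--137.
\bibitem{BG22} S. Bradley and C. Greif. Eigenvalue bounds for saddle-point systems with singular leading blocks. arXiv:2205.15430, 2022.
\bibitem{BG23} S. Bradley and C. Greif. Eigenvalue bounds for double saddle-point systems. \emph{IMA J. Numer. Anal.} 43 (2023); arXiv:2110.13328.
\bibitem{BG26} S. Bradley and C. Greif. Classification of double saddle-point systems. arXiv:2605.14157, 2026.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{CD} Z. Chen and J. J. Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27 (2005), 603--620.
\bibitem{Ed} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 543--560.
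\bibitem{EG} R. Estrin and C. Greif. On nonsingular saddle-point systems with a maximally rank deficient leading block. \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 367--384.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53 (2011), 217--288.
\bibitem{KR} T. Kr\"uger and D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.
\bibitem{LP} B. Letwin and A. R. Polavarapu. On the smallest singular value of the product of random and deterministic matrices. arXiv:2607.06785, 2026.
\bibitem{Sz} S. J. Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7 (1991), 131--149.
\bibitem{Tr} J. A. Tropp. A comparison principle for functions of a uniformly random subspace. \emph{Probab. Theory Related Fields} 153 (2012), 759--769.
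\bibitem{Wei} F. Wei. Upper bound for intermediate singular values of random matrices. \emph{J. Math. Anal. Appl.} 445 (2017); arXiv:1606.03931.
\end{thebibliography}

\end{document}
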